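\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{Near-Optimal Group Privacy for Generalized DP-SGD\\ with Any Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Dijk, Nguyen, Nguyen and Nguyen generalized DP-SGD to arbitrary samplers of fixed-size batches and to clipping the output of an arbitrary optimizer. Their $f$-DP theorem gives $G_{\sqrt{gE}/\sigma}$ for batch clipping with shuffling, groups of size $g$ and $E$ epochs. It is proved against an adversary who is told where the group was sampled. We analyze the same framework against the standard adversary, for every sampler and every group size. Our first guarantee is optimal up to a factor $2$ in $\epsilon$ and $1+e^\epsilon$ in $\delta$. For batch clipping with $g$ unused samples per epoch, our second guarantee is optimal along the whole trade-off curve up to a factor $3\sqrt3/4<1.3$ in the noise. When $\sigma^2$ is large compared with the number of uses of a sample per epoch, we find the exact limit of the optimal trade-off function. It is Gaussian and does not depend on the sampler. For batch clipping with $B$ rounds per epoch it replaces $\sqrt g$ by $p\sqrt B$, where $p\le\min\{1,g/B\}$ is the probability that a batch meets the group.
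\end{abstract}

\noindent{\bf Scope:} We compare data sets of equal size. We do not determine the exact trade-off function at finite noise. For shuffling that uses every sample, the second guarantee carries an extra term, and we do not claim the factor $1.3$ there.

\section{Introduction}

DP-SGD \cite{abadi} protects training data by clipping gradients and adding Gaussian noise to every update. Van Dijk, Nguyen, Nguyen and Nguyen \cite{DNNN} placed it in a wider framework. A sampler selects, for each round, $m$ disjoint blocks of $s$ samples from a data set of size $N$. The round runs an arbitrary optimizer $\mathcal A$ on each block, starting from the current model $w$, and releases
\begin{equation}\label{eq:update}
\sum_{h=1}^m[\mathcal A(w,\text{block }h)]_C+\cN(0,(2C\sigma)^2{\bf I}),
\end{equation}
where $[\cdot]_C$ clips to norm $C$. The case $s=1$ is {\em individual clipping} and the case $m=1$ is {\em batch clipping}. There are $E$ epochs of $B=N/(ms)$ rounds, and the data is secretly permuted before each epoch.

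Suppose that two data sets differ in a group of $g$ samples, and let $L_t$ count the blocks of round $t$ that meet the group. The main theorem of \cite{DNNN} says that the mechanism is $f$-DP for a mixture $f$ of the Gaussian trade-off functions $G_{\|L\|/\sigma}$. This is the trade-off function of an adversary who is handed the vector $L$, and the converse in \cite{DNNN} concerns that adversary. The authors observe that much of the amplification by sampling is lost in this way, and they ask for an analysis of the general framework against a weaker adversary.

We give such an analysis for the adversary in the definition of DP, who knows both data sets and sees all updates but not the permutations. The obstacle is the fixed batch size. Placing the group in one block pushes other samples elsewhere, so even rounds that miss the group carry information about its position. The rounds of an epoch are also dependent, so composition theorems do not apply to them.

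Let $f^*_\sigma$ be the best guarantee that holds for all optimizers (Definition \ref{def:opt}). Our contributions, collected in Table \ref{tab:DP}, are the following.

\medskip\noindent
{\bf Every Sampler up to a Factor 2 in $\epsilon$:} For all samplers, clipping modes and group sizes, we bound $f^*_\sigma$ from both sides by means of one Gaussian mixture in which $L$ stays hidden. If the framework is in truth $(\epsilon,\delta)$-DP, then our bound certifies $(2\epsilon,(1+e^\epsilon)\delta)$-DP.

\medskip\noindent
{\bf Batch Clipping up to a Factor 1.3 in the Noise:} If every epoch leaves $g$ samples unused, an explicit function $F_\sigma$ satisfies $F_\sigma\le f^*_\sigma\le F_{1.3\sigma}$. For any privacy target, noise calibrated with $F_\sigma$ is therefore within $30\%$ of the least possible. For $g\le s$, skipping one batch per epoch is enough to meet the condition.

\medskip\noindent
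{\bf The Exact Dependency on the Group Size:} For large noise, $f^*_\sigma$ approaches $G_\mu$ with $\mu=\|\Ex L\|/\sigma$. So the norm of $L$ in \cite{DNNN} is replaced by the norm of its mean, which is the same for all samplers. This holds for all $g$ from $1$ to $N$ and needs no unused samples. For batch clipping, $\sqrt{gE}/\sigma$ exceeds $\mu$ by a factor of at least $\sqrt{\max\{B/g,\,g/B\}}$. We also prove a closed form with explicit error.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
clipping & schedule & group & bounds & reference\\
\hline\hline
batch & shuffling & any & $G_{\sqrt{gE}/\sigma}\le f^*_\sigma$ & \cite{DNNN}\\
\hline\hline
any & any & any & $H_\sigma^{-1}\diamond H_\sigma\le f^*_\sigma\le\min\{H_\sigma,H_\sigma^{-1}\}$ & Thm \ref{thm:all}\\
batch & $g$ spare slots & any & $F_\sigma\le f^*_\sigma\le F_{1.3\sigma}$ & Thm \ref{thm:batch}\\
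batch & regular & any & $K_\sigma^{-1}\diamond F_\sigma\diamond K_\sigma\le f^*_\sigma\le F_{1.3\sigma}$ & Thm \ref{thm:batch}\\
batch & regular & $g\le s$ & $G_{\Lambda\mu}(\min\{1,\alpha+l\})-l\le f^*_\sigma(\alpha)$ & Thm \ref{thm:closed}\\
any & regular & any & $f^*_\sigma-G_\mu\to0$ for large noise and bounded $\mu$ & Thm \ref{thm:limit}\\
\hline
\end{tabular}
\caption{Bounds on the optimal trade-off function; larger functions mean more privacy. Every sampler of \cite{DNNN} produces regular schedules. The notation is defined in Sections \ref{sec:alg} to \ref{sec:DP}.}
\label{tab:DP}
\end{table}

\medskip\noindent
{\bf Outline:} Section \ref{sec:rel} discusses earlier work and the ideas we borrow. Sections \ref{sec:alg} and \ref{sec:fDP} fix the model and the facts about $f$-DP that we need. The theorems are in Section \ref{sec:DP} and their proofs in Appendices \ref{app:lemmas} and \ref{app:proof}. Appendix \ref{app:cases} specializes them to shuffling and subsampling.

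\section{Related Work}\label{sec:rel}

Sharp amplification results are known when the sampler has some independence. For independent rounds, Ganesh \cite{ganesh} computes tight group guarantees under addition or removal of samples, for Poisson and for fixed-size sampling; see also \cite{schuchardt,lebeda}. Gaussian limits and the large-noise regime for independent rounds are studied in \cite{DRS,raisa}. We claim no improvement over these results in their own settings.

When samples choose their rounds independently of one another, batch sizes vary and the common samples can be subtracted out. This leads to Gaussian mixtures as dominating pairs \cite{bins,nearexact,FS,DO} and to closed forms and Gaussian limits \cite{DE,ED2}. As noted in \cite{DE}, this reduction is not available for fixed-size shuffling. Feldman, McMillan and Talwar \cite{dummies} obtain fixed-size batches from such samplers by adding dummy samples to the mechanism.

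For shuffling and a single differing sample, amplification theorems for locally private steps appear in \cite{erlingsson,clones}, and Wang et al.\ \cite{wang} sharpen them through an $f$-DP inequality for mixtures. Takagi and Liew \cite{TL} give asymptotic upper and lower bounds for a fixed local randomizer, which do not coincide for Gaussian noise. Attacks on shuffled DP-SGD are given in \cite{chua1,chua2,ED1}. Our theorems treat arbitrary dependence between rounds together with fixed batch sizes, groups and nonlinear adaptive optimizers. We know of no earlier near-optimal bound in this generality.

Several of our tools come from elsewhere. Lemma \ref{lem:compare} is a two-sided form, with side information, of \cite[Lemma 4.5]{matrix}; its proof is Ehrhard's symmetrization \cite{ehrhard}, and related one-round comparisons appear in \cite{schuchardt}. Lemma \ref{lem:park} adapts the swap of \cite{erlingsson} and the coupling of \cite{ganesh}. Splitting one Gaussian observation into two is known as data thinning \cite{thinning}, and a noisy participation signal is analyzed jointly with the update in \cite{dummies}. Posterior participation probabilities are tracked in \cite{matrix,FS}. Lemma \ref{lem:entropy} is the entropy form of an inequality of \cite{CLL,BCLM}, and Lemma \ref{lem:drift}(b) is a continuous-time form of fully adaptive Gaussian composition \cite{ST}. Our attacks make all common samples identical, as in \cite{chua1,ganesh,lebeda}. We include proofs of all these lemmas.

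\section{Algorithmic Framework}\label{sec:alg}

\noindent
{\bf Schedules:} There are $N$ {\em slots} and $E$ epochs of $B$ rounds, for a total of $T=BE$ rounds. A {\em schedule} gives each round $t$ disjoint ordered {\em blocks} $S_{t,1},\ldots,S_{t,m}$ of $s$ slots. Blocks of different rounds may overlap in any way. The schedule is {\em regular} if $Bms\le N$; in \cite{DNNN} we always have $Bms=N$. It has {\em $g$ spare slots} if, in every epoch, at least $g$ slots lie in no block. We write $\kappa$ for the largest number of blocks of one epoch that share a slot, so $1\le\kappa\le B\le T$.

\medskip\noindent
{\bf Updates:} Let $d=(d_1,\ldots,d_N)$ be the data set. In epoch $e$ a fresh, secret, uniform permutation $\pi^e$ puts the sample with label $\pi^e(i)$ into slot $i$. After division by $2C$, the release (\ref{eq:update}) in a round $t$ of epoch $e$ is
\begin{equation}\label{eq:model}
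Y_t=\sum_{h=1}^m\psi_{t,h}\big(Y_{<t};(d_{\pi^e(i)})_{i\in S_{t,h}}\big)+\sigma Z_t,\qquad Z_t\sim\cN(0,{\bf I}_n).
\end{equation}
The $\psi_{t,h}$ are arbitrary measurable maps into the ball $\mathbb B=\{x\in\mathbb R^n:\|x\|\le1/2\}$, which has diameter $1$. The mechanism is $\cM(d)=(Y_1,\ldots,Y_T)$. As in \cite{DNNN}, the model and any state kept between rounds depend on $d$ only through earlier releases. Independent coins of the optimizer and the server are covered by conditioning on them.

\medskip\noindent
{\bf Sampling Strategies:} For shuffling, the blocks of an epoch partition the slots and $\kappa=1$. Subsampling, where each round draws a fresh batch, is the case $B=1$, $E=T$; it has $\kappa=1$ and $N-ms$ spare slots. Reusing one permutation for many passes is the case $E=1$, $B=T$, which is not regular and goes beyond \cite{DNNN}.

We state the theorems for a fixed schedule. If the schedule is random and public, it becomes one more observed coordinate in Definition \ref{def:funcs}, and the proofs apply conditionally on it. If it is random and secret, these guarantees remain valid, but the converses in Theorems \ref{thm:all} and \ref{thm:batch} refer to the public version. Theorem \ref{thm:limit} holds in both cases, with $\kappa$ maximized over the possible schedules, because its attack ignores the schedule.

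\section{Background on $f$-DP}\label{sec:fDP}

Following \cite{DRS}, the trade-off function of two distributions is
$$\cT(P,Q)(\alpha)=\inf\{1-\Ex_Q\phi\ :\ \Ex_P\phi\le\alpha\},$$
where $\phi$ ranges over rejection rules with values in $[0,1]$. We write random variables in place of their laws. The Gaussian trade-off function is $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. We have $\cT(Q,P)=\cT(P,Q)^{-1}$, and inversion preserves order. Three elementary facts are used throughout.
\begin{itemize}
\item {\em Post-processing} cannot decrease a trade-off function.
\item {\em Conditioning.} If $f$ is convex and non-increasing and $\cT(P_\rho,Q_\rho)\ge f$ for all $\rho$, then mixtures of the $P_\rho$ and of the $Q_\rho$ with the same weights also have trade-off function at least $f$. This is Jensen's inequality.
\item {\em Chaining.} Put $(f'\diamond f)(\alpha)=f'(1-f(\alpha))$. If $\cT(P,Q)\ge f$ and $\cT(Q,R)\ge f'$, then $\cT(P,R)\ge f'\diamond f$.
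\end{itemize}

\begin{definition}\label{def:opt}
Fix a schedule and $1\le g\le N$. Let $f^*_\sigma(\alpha)$ be the infimum of $\cT(\cM(d),\cM(d'))(\alpha)$ over all dimensions $n$, all maps $\psi_{t,h}$, and all $d,d'$ that differ in at most $g$ positions.
\end{definition}

The framework is $f$-DP for groups of size $g$ exactly when $f\le f^*_\sigma$. It is $(\epsilon,\delta)$-DP for such groups exactly when $f^*_\sigma(\alpha)\ge1-\delta-e^\epsilon\alpha$ for all $\alpha$.

\section{DP Analysis}\label{sec:DP}

We may assume that $d$ and $d'$ agree outside the labels $1,\ldots,g$, which we call the group. The other labels are {\em common}.

Our plan is to give the adversary a reference arrangement of the common samples that is independent of the position of the group. A block then deviates from the reference only if it meets the group or holds a sample that the group displaced. We deal with displaced samples in three ways. For Theorem \ref{thm:all} we pass through a hybrid that contains both versions of the group and discards the displaced samples. For Theorem \ref{thm:batch} we park them in spare slots. For Theorem \ref{thm:closed} we may also park them in the first round of the epoch, before anything about the new permutation has been released.

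\begin{definition}\label{def:L}
Let $J^e$ be the set of slots that hold the group in epoch $e$. A block of that epoch is {\em hit} if it meets $J^e$. Let $L_t$ be the number of hit blocks in round $t$, and $L=(L_1,\ldots,L_T)$. Put
$$p=1-\binom{N-s}{g}\Big/\binom Ng,\qquad \mu=\frac{\|\Ex L\|}{\sigma}=\frac{mp\sqrt T}{\sigma}.$$
\end{definition}

Here $p$ is the probability that a given block is hit, and
\begin{equation}\label{eq:p}
1-e^{-gs/N}\le p\le\min\{1,gs/N\}.
\end{equation}

\begin{definition}\label{def:funcs}
Let $Z,Z'\sim\cN(0,{\bf I}_T)$. Let $\Gamma\in\{0,1\}^T$ mark a uniform set of $\min\{B,\lceil g/s\rceil\}$ rounds in each epoch, independently across epochs. Take $Z,Z',\Gamma,L$ independent. For $\eta\in(0,1)$, let $P^\pm_{\sigma,\eta}$ be the law of
$$\Big(Z\pm\frac{L}{2\sigma\sqrt{1-\eta}},\ \ Z'+\frac{L}{2\sigma\sqrt\eta}\Big).$$
Define
$$H_\sigma=\cT(Z,Z+L/\sigma),\qquad F_{\sigma,\eta}=\cT(P^-_{\sigma,\eta},P^+_{\sigma,\eta}),\qquad K_\sigma=\cT(Z,Z+\Gamma/(2\sigma)),$$
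and abbreviate $F_\sigma=F_{\sigma,1/3}$.
\end{definition}

None of these functions depends on the data, the optimizer or the dimension. In this notation the guarantee of \cite{DNNN} is $f^{\rm old}_\sigma=\cT((L,Z),(L,Z+L/\sigma))$. Post-processing gives $H_\sigma\ge f^{\rm old}_\sigma$ and $F_{\sigma,\eta}\ge f^{\rm old}_{\sigma\sqrt{1-\eta}}$. The second coordinate of $P^\pm_{\sigma,\eta}$ is a noisy view of $L$, and the adversary of \cite{DNNN} corresponds to the endpoint $\eta\to0$. Since $f^{\rm old}_\sigma$ is a valid guarantee, it can be combined with each of ours by taking the pointwise maximum.

\begin{theorem}[{\bf Any sampler}]\label{thm:all}
For every schedule and all $s,m,g,\sigma$,
$$H_\sigma^{-1}\diamond H_\sigma\ \le\ f^*_\sigma\ \le\ \min\{H_\sigma,H_\sigma^{-1}\}.$$
In particular, if the framework is $(\epsilon,\delta)$-DP for groups of size $g$, then the left side certifies $(2\epsilon,(1+e^\epsilon)\delta)$-DP.
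\end{theorem}

\begin{theorem}[{\bf Batch clipping}]\label{thm:batch}
Let $m=1$, $\eta\in(0,1)$ and $\lambda=1/(2\sqrt\eta\,(1-\eta))$.
\begin{itemize}
\item[(a)] For every schedule, $f^*_\sigma\le F_{\lambda\sigma,\eta}$.
\item[(b)] If the schedule has $g$ spare slots, then $f^*_\sigma\ge F_{\sigma,\eta}$.
\item[(c)] If the schedule is regular, then $f^*_\sigma\ge K_\sigma^{-1}\diamond F_{\sigma,\eta}\diamond K_\sigma$.
\end{itemize}
\end{theorem}

The choice $\eta=1/3$ gives $\lambda=3\sqrt3/4<1.3$. Suppose that there are $g$ spare slots and that a target $f$ is truly met at noise $\sigma$. Then $f\le F_{\lambda\sigma}$ by (a), so (b) certifies $f$ at noise $\lambda\sigma$. In (c), the extra function $K_\sigma$ is the same for all $g\le s$: it describes a single sample allocated to one random round per epoch, at noise $2\sigma$.

\begin{theorem}[{\bf Closed form}]\label{thm:closed}
Assume one of the following: (i) the schedule has $g$ spare slots; (ii) it is regular, $m=1$ and $g\le s$; (iii) it is regular and $g=1$. Let $D=2\sqrt\kappa/\sigma$. Then, for every $\Lambda\ge1$ and $\alpha\in[0,1]$,
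$$f^*_\sigma(\alpha)\ge G_{\Lambda\mu}(\min\{1,\alpha+l\})-l,\qquad
l=\frac\mu2\,\min\Big\{e^{D^2}-1,\ e^{D^2}\,\Phi\Big(\frac{3D}2-\frac{\ln\Lambda}{D}\Big)\Big\}^{1/2}.$$
\end{theorem}

\begin{theorem}[{\bf Exact limit}]\label{thm:limit}
Consider any sequence of regular schedules, group sizes and noise levels with $\kappa/\sigma^2\to0$ and $\mu\to\mu_0<\infty$. Then $f^*_\sigma\to G_{\mu_0}$ uniformly on $[0,1]$.
\end{theorem}

In Theorem \ref{thm:limit}, each of $N,B,E,s,m,g$ may stay bounded or grow at any rate compatible with the hypotheses. For shuffling and subsampling the condition on $\kappa$ just says $\sigma\to\infty$. This condition cannot be dropped. For shuffling with $g=1$, the function $H_\sigma$ is that of random allocation. For fixed $\sigma$, $B\to\infty$ and $E/B\to c>0$, it converges to $G_{\sqrt{c(e^{1/\sigma^2}-1)}}$ \cite{ED2}, which lies strictly below $G_{\sqrt c/\sigma}$ on $(0,1)$.

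\section{Conclusion}

Against the standard adversary, the group privacy of generalized DP-SGD is governed by the hidden vector $L$. Its law determines the optimal guarantee up to a factor $2$ in $\epsilon$ and $1+e^\epsilon$ in $\delta$ for every schedule, and up to a factor $1.3$ in the noise for batch clipping with spare slots. Its mean determines the guarantee exactly in the large-noise limit. We leave open whether $K_\sigma$ can be removed from Theorem \ref{thm:batch}(c) for all group sizes.

\appendix

\section{Auxiliary Lemmas}\label{app:lemmas}

We state five lemmas and then prove them. The first removes adaptivity and dimension.

\begin{lemma}\label{lem:compare}
Let $(j,U)$ be a random pair, where $j$ takes finitely many values. Under hypothesis $i\in\{0,1\}$ let
$$X_t=a^i_t(j,U,X_{<t})+Z_t,\qquad \|a_t^i(j,\cdot,\cdot)\|\le r_t^i(j),\qquad 1\le t\le T,$$
where the $Z_t\sim\cN(0,{\bf I}_n)$ are independent of each other and of $(j,U)$. The trade-off function for observing $(U,X)$ is at least
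$$\cT\big((U,Z'-r^0(j)),\,(U,Z'+r^1(j))\big),$$
where $Z'\sim\cN(0,{\bf I}_T)$ is independent of everything else.
\end{lemma}

The next three lemmas concern one permutation. A {\em placement} is a tuple $j=(j_1,\ldots,j_g)$ of distinct slots, and $J$ denotes its set of entries.

\begin{lemma}\label{lem:park}
Fix a set $R$ of $g$ slots and a placement $j$. Let $\rho$ be a uniform bijection from the slots outside $R$ to the common labels. Put $\pi(j_k)=k$, put $\pi(i)=\rho(i)$ for $i\notin J\cup R$, and give the slots of $R\setminus J$ the $\rho$-labels of the slots of $J\setminus R$, matching slots in increasing order. Then $\pi$ is uniform among the permutations that place the group at $j$.
\end{lemma}

\begin{lemma}\label{lem:move}
Let $j$ be a uniform placement and $S$ a block. There is a coupling of $j$ with a placement $\tilde j$, uniform among those that meet $S$, such that $j$ and $\tilde j$ differ in at most one entry.
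\end{lemma}

\begin{lemma}\label{lem:entropy}
Consider a family of blocks in which each slot occurs at most $\kappa$ times. Let $\nu$ be a strictly positive law on permutations, and $\nu_S$ the law of $\pi|_S$ under $\nu$. Then $\sum_S\KL(\nu_S\|{\rm unif})\le2\kappa\,\KL(\nu\|{\rm unif})$.
\end{lemma}

The last lemma is in continuous time. Let $P^0$ be the law of $\sigma$ times a standard Brownian motion in $\mathbb R^n$ on $[0,T]$, and let $y$ denote the path. A {\em drift} is a bounded progressively measurable functional $a=(a_u)$ of the path. Put
$$\cE_u(a)=\exp\Big(\frac1{\sigma^2}\int_0^u\langle a,dy\rangle-\frac1{2\sigma^2}\int_0^u\|a\|^2\Big),\qquad dP^a=\cE_T(a)\,dP^0.$$
By Girsanov's theorem, $(y-\int a)/\sigma$ is a standard Brownian motion under $P^a$. Consequently
\begin{equation}\label{eq:KL}
\KL(P^a\|P^{a'})=\frac1{2\sigma^2}\,\Ex_{P^a}\int_0^T\|a-a'\|^2.
\end{equation}
A {\em step drift} is constant on each interval $(t-1,t]$, with a value determined by the path up to time $t-1$. For a step drift, $\cE_u(a)$ is an explicit function of the path.

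\begin{lemma}\label{lem:drift}
\begin{itemize}
\item[(a)] Let $a^j$ be finitely many step drifts with prior probabilities $q_j$. The posterior of $j$ given the path up to time $u$ is $\nu_u(j)\propto q_j\cE_u(a^j)$, and $\sum_jq_jP^{a^j}=P^b$ with $b_u=\sum_j\nu_u(j)a^j_u$.
\item[(b)] If $\int_0^T\|a-a'\|^2\le c^2$ on every path, then $\cT(P^a,P^{a'})\ge G_{c/\sigma}$.
\item[(c)] Suppose that drifts $b,b'$ satisfy $\|b_u-b'_u\|\le c+\xi_u+\xi'_u$ on every path, where $c>0$ and $\xi,\xi'\ge0$ are progressively measurable. If $\Ex_{P^b}\int_0^T\xi^2$ and $\Ex_{P^{b'}}\int_0^T\xi'^2$ are at most $(2\sigma l)^2$, then
$$\cT(P^b,P^{b'})(\alpha)\ge G_{c\sqrt T/\sigma}(\min\{1,\alpha+l\})-l.$$
\end{itemize}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:compare}}

Let $V=Z'-r^0(j)$ under hypothesis $0$ and $V=Z'+r^1(j)$ under hypothesis $1$. Experiment $t$ reveals $(U,X_{\le t},V_{>t})$. We must compare experiment $T$ with experiment $0$. It suffices to turn any rule $\phi$ for experiment $t$ into a rule $\phi'$ for experiment $t-1$ whose errors are no larger.

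Write $O=(U,X_{<t},V_{>t})$ and $q=q(O)=\Ex_{x\sim\cN(0,{\bf I})}\phi(O,x)$. Let $\phi'$ reject when $V_t\ge-\Phi^{-1}(q)$. Fix hypothesis $i$, condition on $(j,O)$, and put $r=r^i_t(j)$. Then $X_t\sim\cN(a,{\bf I})$ with $\|a\|\le r$. By the Neyman--Pearson lemma for $\phi$ and for $1-\phi$, the conditional rejection probability of $\phi$ lies in
$$\big[\Phi(\Phi^{-1}(q)-r),\ \Phi(\Phi^{-1}(q)+r)\big].$$
That of $\phi'$ is the left endpoint if $i=0$ and the right endpoint if $i=1$. Averaging over $(j,O)$ shows that neither error has increased. \qed

\subsection{Proof of Lemma \ref{lem:park}}

For fixed $j$ and $R$, the construction composes $\rho$ with a fixed bijection from the slots outside $J$ to the slots outside $R$. The result is a uniform bijection from the slots outside $J$ to the common labels. \qed

\subsection{Proof of Lemma \ref{lem:move}}

Let $X=|J\cap S|$, and let $\tilde X$ have the law of $X$ given $X\ge1$. Then $\tilde X$ stochastically dominates $X$. The variable $X$ counts the group labels in a uniform sample of size $s$ from $g$ group labels and $N-g$ common labels. Condition on $i$ being the smallest group label placed in $S$. The other $s-1$ slots of $S$ then hold a uniform sample from $g-i$ group labels and $N-g$ common labels, so their count is stochastically at most $X$. Hence $X+1$ stochastically dominates $\tilde X$, and the quantile coupling has $X\le\tilde X\le X+1$.

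Given $(X,\tilde X)$, draw $j$ uniformly among placements with count $X$. If $\tilde X=X$, put $\tilde j=j$. Otherwise move a uniform entry outside $S$ to a uniform free slot of $S$. The law of $\tilde j$ is invariant under permuting the entries, the slots in $S$, and the slots outside $S$. It is therefore uniform given its count $\tilde X$. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}

Let $\pi^{ab}$ be $\pi$ with the labels $a$ and $b$ exchanged. Starting from $\nu$, solve $\partial_\tau\nu(\pi)=\sum_{a<b}(\nu(\pi^{ab})-\nu(\pi))$. Each marginal $\nu_S$ solves the same equation on injections from $S$ to the labels, and all these laws converge to uniform. With $\Psi(x,x')=(x-x')\ln(x/x')\ge0$, differentiation gives
$$-\partial_\tau\KL(\nu\|{\rm unif})=\frac12\sum_{a<b}\sum_\pi\Psi(\nu(\pi),\nu(\pi^{ab})).$$
The same formula holds for $\nu_S$, where only injections whose image meets $\{a,b\}$ contribute. The function $\Psi$ is convex and homogeneous of degree one, hence subadditive. So
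$$-\partial_\tau\KL(\nu_S\|{\rm unif})\le\frac12\sum_{a<b}\ \sum_{\pi:\ \pi(S)\cap\{a,b\}\ne\emptyset}\Psi(\nu(\pi),\nu(\pi^{ab})).$$
For fixed $\pi,a,b$, at most $2\kappa$ blocks satisfy the condition in the inner sum. Sum over $S$ and integrate over $\tau\in[0,\infty)$. \qed

\subsection{Proof of Lemma \ref{lem:drift}}

(a) The first claim is Bayes' rule. The density process $M_u=\sum_jq_j\cE_u(a^j)$ satisfies $M_0=1$ and $dM=\sigma^{-2}M\langle b,dy\rangle$, so $M=\cE(b)$.

(b) Extend time to $T+1$. On the extra interval let $a=0$, and let $a'$ be a fixed unit vector times $(c^2-\int_0^T\|a-a'\|^2)^{1/2}$. Under $P^a$ the log-likelihood ratio is now $M-c^2/(2\sigma^2)$, where $M$ is a Brownian integral whose quadratic variation equals $c^2/\sigma^2$ on every path. Thus $\Ex e^{xM}=e^{x^2c^2/(2\sigma^2)}$ for all real $x$, and $M\sim\cN(0,c^2/\sigma^2)$. The extended pair therefore has trade-off function $G_{c/\sigma}$. Restricting to $[0,T]$ is post-processing.

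(c) Define the drifts
$$\tilde b=b+\frac{\xi}{c+\xi+\xi'}(b'-b),\qquad \tilde b'=b'-\frac{\xi'}{c+\xi+\xi'}(b'-b).$$
They satisfy $\|\tilde b-b\|\le\xi$, $\|\tilde b'-b'\|\le\xi'$ and $\|\tilde b-\tilde b'\|\le c$. By (\ref{eq:KL}) and Pinsker's inequality, $P^b$ is within total variation distance $l$ of $P^{\tilde b}$, and $P^{b'}$ is within $l$ of $P^{\tilde b'}$. Apply (b) to $\tilde b$ and $\tilde b'$. \qed

\section{Proofs for the DP Analysis}\label{app:proof}

Constructions described for one epoch are carried out independently in every epoch, and we omit the index $e$ where possible.

\subsection{Hybrid Mechanism}

We prove the lower bound of Theorem \ref{thm:all}. Let $\pi$ be the permutation used by $\cM(d)$, let $j$ be its placement of the group, and let $j'$ be an independent uniform placement. The hybrid $\cM^+$ follows (\ref{eq:model}) with these rules.
\begin{itemize}
\item A block that misses $J'$ is filled as in $\cM(d)$.
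\item A block that meets $J'$ and misses $J$ is filled as in $\cM(d)$, except that each slot $j'_k$ in it holds $d'_k$.
\item A block that meets both $J$ and $J'$ contributes the zero vector.
\end{itemize}
Condition on $\pi$, and let $v_t(Y_{<t})$ be the noiseless update of $\cM(d)$ in round $t$. The map $X_t=(Y_t-v_t(Y_{<t}))/\sigma$ is a bijection on transcripts, and it turns $\cM(d)$ into pure noise. Only blocks that meet $J'$ are changed in $\cM^+$, each by a vector of norm at most $1$. So the map turns $\cM^+$ into a process whose mean in round $t$, given $j'$ and the past, has norm at most $L'_t/\sigma$. Here $L'$ is the hit vector of $j'$, which is independent of $\pi$ and distributed as $L$. Lemma \ref{lem:compare} with hidden variable $j'$, $r^0=0$ and $r^1=L'/\sigma$, followed by conditioning, gives
$$\cT(\cM(d),\cM^+)\ge H_\sigma.$$

The hybrid uses only $j$, $j'$ and the restriction of $\pi$ to the slots outside $J\cup J'$. Given $(j,j')$, that restriction is a uniform injection into the common labels. This description of $\cM^+$ is unchanged when $(d,j)$ and $(d',j')$ trade roles. Hence also $\cT(\cM(d'),\cM^+)\ge H_\sigma$, that is, $\cT(\cM^+,\cM(d'))\ge H^{-1}_\sigma$. Chaining gives $f^*_\sigma\ge H_\sigma^{-1}\diamond H_\sigma$.

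\subsection{Matching Attacks}\label{app:attack}

For the upper bound of Theorem \ref{thm:all}, take $n=1$. Let every $\psi_{t,h}$ equal $1/2$ if its block contains a marked sample and $-1/2$ otherwise. Let $d$ have no marked samples, and mark the group in $d'$. Then $((Y_t+m/2)/\sigma)_t$ is distributed as $Z$ under $d$ and as $Z+L/\sigma$ under $d'$. The two orders of $d,d'$ give $f^*_\sigma\le\min\{H_\sigma,H^{-1}_\sigma\}$.

If the framework is $(\epsilon,\delta)$-DP, then both $H_\sigma(\alpha)$ and $H_\sigma^{-1}(\alpha)$ are at least $1-\delta-e^\epsilon\alpha$. Therefore
$$(H_\sigma^{-1}\diamond H_\sigma)(\alpha)\ge1-\delta-e^\epsilon(\delta+e^\epsilon\alpha)=1-(1+e^\epsilon)\delta-e^{2\epsilon}\alpha.$$
This completes the proof of Theorem \ref{thm:all}.

For Theorem \ref{thm:batch}(a), take $n=2$ and
$$v=(0,-1/2),\qquad x_\pm=\big(\pm\sqrt{\eta(1-\eta)},\ 1/2-\eta\big).$$
All three points have norm $1/2$. Mark the group with $-$ in $d$ and with $+$ in $d'$. Let a block contribute $x_\pm$ if it contains a sample marked $\pm$, and $v$ if it contains no marked sample. Since
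$$\frac{x_\pm-v}{\sigma}=\frac1{2\lambda\sigma}\Big(\pm\frac1{\sqrt{1-\eta}},\ \frac1{\sqrt\eta}\Big),$$
the sequence $((Y_t-v)/\sigma)_t$ has law $P^-_{\lambda\sigma,\eta}$ under $d$ and $P^+_{\lambda\sigma,\eta}$ under $d'$. This proves (a).

\subsection{Splitting the Noise}\label{app:split}

We prove Theorem \ref{thm:batch}(b). Since $m=1$, we drop the index $h$, and $L_t\in\{0,1\}$. Let $R$ consist of $g$ spare slots. Generate $\pi$ by Lemma \ref{lem:park} from $\rho$ and an independent uniform placement $j$, and condition on $\rho$.

No $\psi_t$ reads a slot of $R$. So we can define $v_t=v_t(Y_{<t})\in\mathbb B$ as the value of $\psi_t$ on the block filled according to $\rho$. This function is the same for $d$ and $d'$ and does not depend on $j$. Let $x_t=x_t(j,Y_{<t})\in\mathbb B$ be the true value of $\psi_t$ for the data set in use. If $L_t=0$, then $x_t=v_t$. Hence in every round
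$$x_t=v_t+L_tx_t-L_tv_t.$$

We send the last two terms through separate channels. With independent $Z_t,\zeta_t\sim\cN(0,{\bf I}_n)$ and $Z'_t\sim\cN(0,1)$, define recursively
\begin{align*}
X_t&=\frac{L_tx_t}{\sigma\sqrt{1-\eta}}+Z_t,\qquad\qquad U_t=\frac{L_t}{2\sigma\sqrt\eta}+Z'_t,\\
Y_t&=v_t+\sigma\sqrt{1-\eta}\,X_t-2\sigma\sqrt\eta\,U_tv_t+\sigma\sqrt\eta\,({\bf I}-4v_tv_t^\top)^{1/2}\zeta_t.
\end{align*}
The square root exists because $\|v_t\|\le1/2$. Given $j$ and the past, $Y_t$ is Gaussian with mean $x_t$ and covariance
$$\sigma^2(1-\eta){\bf I}+4\sigma^2\eta\,v_tv_t^\top+\sigma^2\eta\,({\bf I}-4v_tv_t^\top)=\sigma^2{\bf I}.$$
So $Y$ has the law of the mechanism given $\rho$. It is computed from $(U,\zeta,X)$ by a map that uses neither $j$ nor the choice between $d$ and $d'$.

Apply Lemma \ref{lem:compare} with side information $(U,\zeta)$ and $r^0=r^1=L/(2\sigma\sqrt{1-\eta})$. In the resulting pair $\zeta$ is independent of the rest and can be discarded. What remains is $(P^-_{\sigma,\eta},P^+_{\sigma,\eta})$. Post-processing and conditioning prove (b).

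\subsection{Erasing Random Rounds}

We prove Theorem \ref{thm:batch}(c). Let $\cM^\circ$ be the mechanism that draws a secret $\Gamma$ as in Definition \ref{def:funcs} and replaces $\psi_t$ by $0$ whenever $\Gamma_t=1$.

First condition on $\pi$ and keep $\Gamma$ hidden. On any transcript, the noiseless updates of $\cM(d)$ and $\cM^\circ(d)$ in round $t$ differ by at most $\Gamma_t/2$. Subtract the former and apply Lemma \ref{lem:compare} with $r^0=0$ and $r^1=\Gamma/(2\sigma)$. This gives $\cT(\cM(d),\cM^\circ(d))\ge K_\sigma$. In the same way $\cT(\cM^\circ(d'),\cM(d'))\ge K^{-1}_\sigma$.

Next condition on $\Gamma$ and keep $\pi$ hidden. Since $Bs\le N$, the rounds of an epoch that are not erased use at most $N-g$ slots. So there are $g$ slots that no $\psi_t$ reads, which is all that Appendix \ref{app:split} needs. Hence $\cT(\cM^\circ(d),\cM^\circ(d'))\ge F_{\sigma,\eta}$. Chaining the three bounds proves (c).

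\subsection{Posterior Hit Probabilities}\label{app:closed}

We prove Theorem \ref{thm:closed}.

\medskip\noindent
{\bf What is revealed.} In each epoch we generate $\pi$ by Lemma \ref{lem:park}, with $R$ chosen as follows. If the epoch has $g$ slots in no block, let $R$ consist of such slots. Otherwise we are in case (ii) or (iii).
\begin{itemize}
\item In case (ii), the rounds after the first use at most $N-s\le N-g$ slots. Choose $R$ outside these slots and put $h^*=1$.
\item In case (iii), regularity forces the blocks to partition the slots. Reveal the index $h^*$ of the block $S_{t,h^*}$ that contains $j_1$, but not its round $t$. Let $R$ be a fixed slot of block $h^*$ in the first round of the epoch. Given $h^*$, the slot $j_1$ is uniform on the $B$ blocks with that index, and each of them is hit with probability $1/B=mp$.
\end{itemize}
Condition on all $\rho$ and $h^*$. The hidden placements $j=(j^e)_e$ remain independent across epochs. The prior probabilities $p_{t,h}$ that the blocks are hit satisfy $\sum_hp_{t,h}=mp$ in every round. Each epoch is of one of two types:
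\begin{itemize}
\item[(I)] no block meets $R$;
\item[(II)] only blocks with index $h^*$ can be hit, and $R$ meets only block $h^*$ of the first round.
\end{itemize}

Let $a^j$ be the step drift whose value on $(t-1,t]$ is the noiseless update of round $t$ for $d$, computed from $j$ and the earlier unit increments of the path. Under $P^{a^j}$ the unit increments are distributed as the transcript. By Lemma \ref{lem:drift}(a), $\cM(d)$ is a post-processing of $P^b$, with posterior $\nu_u$. Define $b'$ and $\nu'_u$ in the same way for $d'$. For $u\in(t-1,t]$, let $w_{u,h}$ and $w'_{u,h}$ be the probabilities under $\nu_u$ and $\nu'_u$ that $S_{t,h}$ is hit.

\medskip\noindent
{\bf Difference of the drifts.} We claim that on every path
\begin{equation}\label{eq:diff}
\|b_u-b'_u\|\le\sum_{h=1}^m\max\{w_{u,h},w'_{u,h}\}.
\end{equation}
Fix a block of round $t$. We first show that the posterior mean of its vector, given that it is not hit, is the same point $v\in\mathbb B$ for $d$ and $d'$. (If it is surely hit, take any $v\in\mathbb B$.) A block that misses both $R$ and $J$ is filled according to $\rho$, so this is clear unless the block meets $R$.

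In the remaining case $t$ is the first round of an epoch $e$ of type (II). The likelihood $\cE_u(a^j)$ is a product over epochs, each factor depending on $j$ only through that epoch's placement. So the posterior of $j^e$ is proportional to its prior times the factor from $(t-1,u]$ alone. If $j^e$ misses the block, then round $t$ contains no sample of the group. Both this factor and the block's vector are then the same for $d$ and $d'$, and so the two conditional means agree.

The two posterior means of the block's vector are therefore $(1-w)v+wx$ and $(1-w')v+w'x'$ with $x,x'\in\mathbb B$. If $w\ge w'$, their difference is $w'(x-x')+(w-w')(x-v)$, which has norm at most $w$. The case $w<w'$ is symmetric. Summing over the blocks proves (\ref{eq:diff}). It follows that
\begin{equation}\label{eq:xi}
\|b_u-b'_u\|\le\Lambda mp+\xi_u+\xi'_u,\qquad \xi_u=\sum_h(w_{u,h}-\Lambda p_{t,h})_+,
\end{equation}
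with $\xi'_u$ defined likewise from $w'$.

\medskip\noindent
{\bf Size of the posteriors.} Fix a block with $p_{t,h}>0$; the others have $w_{u,h}=0$. Let $Q$ be the law of the path for $d$ given that this block is hit. By Bayes' rule, $w_{u,h}/p_{t,h}$ is the density of $Q$ with respect to $P^b$ on paths up to time $u$.

Couple the prior $j$ with its conditioned version $\tilde j$ so that they differ in at most one entry of one epoch. This is Lemma \ref{lem:move}, and it is trivial for $g=1$. The two arrangements differ only in the two slots involved and in $R$. In an epoch of type (I), each of the two slots lies in at most $\kappa$ blocks, at most one per round. In an epoch of type (II), at most $2\kappa+1$ blocks are affected, all in different rounds. In both cases $\int_0^T\|a^j-a^{\tilde j}\|^2\le4\kappa$. Lemma \ref{lem:drift}(b) and conditioning on $(j,\tilde j)$ give $\cT(P^b,Q)\ge G_D$.

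Let $\Theta=e^{DZ-D^2/2}$ with $Z\sim\cN(0,1)$, the likelihood ratio of the pair that defines $G_D$. For $x\ge0$,
$$\Ex_{P^b}\big(w_{u,h}/p_{t,h}-x\big)_+\le\sup_\phi\{\Ex_Q\phi-x\,\Ex_{P^b}\phi\}\le\sup_\alpha\{1-G_D(\alpha)-x\alpha\}=\Ex(\Theta-x)_+.$$
Integrating over $x\ge\Lambda$ gives $\Ex_{P^b}(w_{u,h}/p_{t,h}-\Lambda)_+^2\le\Ex(\Theta-\Lambda)_+^2$. The right side is at most each of
$$\Ex(\Theta-1)^2=e^{D^2}-1\qquad\text{and}\qquad\Ex\big[\Theta^2\,1_{\Theta>\Lambda}\big]=e^{D^2}\Phi\Big(\frac{3D}2-\frac{\ln\Lambda}D\Big),$$
so it is at most $(2l/\mu)^2$. Minkowski's inequality now yields
$$\Ex_{P^b}\int_0^T\xi^2\le T(mp)^2(2l/\mu)^2=(2\sigma l)^2.$$
The same holds for $\xi'$ under $P^{b'}$. Apply Lemma \ref{lem:drift}(c) to (\ref{eq:xi}) with $c=\Lambda mp$. The resulting bound is convex and non-increasing in $\alpha$, so it survives averaging over $\rho$ and $h^*$. This proves Theorem \ref{thm:closed}.

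\subsection{The Large-Noise Limit}

We prove Theorem \ref{thm:limit}. The functions $f^*_\sigma$ are non-increasing with values in $[0,1]$, and $G_{\mu_0}$ decreases continuously from $1$ to $0$. So it suffices to prove convergence at each fixed $\alpha=\Phi(z)\in(0,1)$. Passing to subsequences, we may assume that either $p\to0$ or $p$ is bounded away from $0$.

\medskip\noindent
{\bf Guarantee when $p\to0$.} Let $\mu_1=ms\sqrt T/(N\sigma)$ be the value of $\mu$ for a single sample. By (\ref{eq:p}) we have $gs/(Np)\to1$, and hence $g\mu_1\to\mu_0$. Theorem \ref{thm:closed}(iii) with $\Lambda=1$ holds with error $l_1=\mu_1\sqrt{e^{D^2}-1}/2$.

Let $c_0>0$ be the minimum of $\Phi'$ on $I=[z,z+3\mu_0+3]$, and put $\gamma=l_1/(c_0\mu_1)$. Then $\gamma\to0$ because $D\to0$, and
$$\Phi(x)+l_1\le\Phi(x+\gamma\mu_1)\qquad\text{whenever }[x,x+\gamma\mu_1]\subseteq I.$$
Eventually $\gamma\le1$ and $g\mu_1\le\mu_0+1$. Change $d$ into $d'$ one sample at a time. Let $\beta_i$ be the rejection probability of a fixed rule after $i$ changes, with $\beta_0\le\alpha$. Since $1-G_{\mu_1}(\Phi(x))=\Phi(x+\mu_1)$, the single-sample bound and two uses of the last display give, by induction on $i\le g$,
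$$\beta_i\le\Phi\big(z+i(1+2\gamma)\mu_1\big).$$
Thus $f^*_\sigma(\alpha)\ge G_{(1+2\gamma)g\mu_1}(\alpha)$, which tends to $G_{\mu_0}(\alpha)$.

\medskip\noindent
{\bf Guarantee when $p$ is bounded away from $0$.} Here several group members can share a block, so changing them one at a time would overcount. We reveal nothing and apply Lemma \ref{lem:drift}(a) with hidden variable $\pi=(\pi^e)_e$. This gives step drifts $a^\pi$ and mixture drifts $b,b'$ as in Appendix \ref{app:closed}. Let $\bar b,\bar b'$ be the averages of the step drifts under the uniform prior. On every path, $\|\bar b_u-\bar b'_u\|\le\Ex L_t=mp$.

For $u\in(t-1,t]$, let $\Delta_{u,h}$ be the total variation distance between the posterior and the prior of $\pi^e|_{S_{t,h}}$ for $d$, and put $\xi_u=\sum_h\Delta_{u,h}$. Since $\mathbb B$ has diameter $1$, we have $\|b_u-\bar b_u\|\le\xi_u$. With $\xi'$ defined likewise for $d'$, we get $\|b_u-b'_u\|\le mp+\xi_u+\xi'_u$.

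Write $\mathcal I$ for mutual information. Pinsker's inequality and data processing give $\Ex\Delta_{u,h}^2\le\frac12\mathcal I(\pi^e|_{S_{t,h}};y)$, where $y$ is the whole path. We use in turn the Cauchy--Schwarz inequality, Lemma \ref{lem:entropy} for the posterior of each $\pi^e$, and the independence of the $\pi^e$:
$$\Ex_{P^b}\int_0^T\xi^2\le\frac m2\sum_{t,h}\mathcal I(\pi^e|_{S_{t,h}};y)\le m\kappa\sum_e\mathcal I(\pi^e;y)\le m\kappa\,\mathcal I(\pi;y).$$
By (\ref{eq:KL}) and $\|a^\pi_u\|\le m/2$, we have $\mathcal I(\pi;y)\le\Ex_\pi\KL(P^{a^\pi}\|P^0)\le m^2T/(8\sigma^2)$. The same bounds hold for $\xi'$. So Lemma \ref{lem:drift}(c) applies with $c=mp$ and
$$l^2=\frac{m^3\kappa T}{32\sigma^4}\le\frac1{32}\Big(\frac\mu p\Big)^3\frac{\sqrt\kappa}{\sigma}\to0,$$
where we used $\kappa\le T$. Hence $\liminf f^*_\sigma(\alpha)\ge G_{\mu_0}(\alpha)$.

\medskip\noindent
{\bf Converse.} Use the first attack of Appendix \ref{app:attack} and threshold the sum of all releases. This shows
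$$f^*_\sigma(\alpha)\le\Ex\,G_M(\alpha),\qquad M=\frac1{\sigma\sqrt T}\sum_tL_t,\qquad \Ex M=\mu.$$
It remains to show that ${\rm Var}\,M\to0$. A set of $x$ slots is missed by the group with probability
$$q(x)=\prod_{k=0}^{g-1}\Big(1-\frac{x}{N-k}\Big)_+.$$
Each factor is non-negative, non-increasing, convex and submultiplicative. So $q$ is convex and $q(x+x')\le q(x)q(x')$. If two blocks of one epoch share $i$ slots, the covariance of their hit indicators is
$$q(2s-i)-q(s)^2\le q(s)\big(q(s-i)-q(s)\big)\le\frac is\big(q(0)-q(s)\big)=\frac{ip}s.$$
For a fixed block, the overlaps $i$ with all blocks of its epoch, itself included, sum to at most $\kappa s$. Different epochs are independent and there are $mT$ blocks. Therefore
$${\rm Var}\,M\le\frac{mT\kappa p}{\sigma^2T}=\frac{\mu\kappa}{\sigma\sqrt T}\le\frac{\mu\sqrt\kappa}{\sigma}\to0.$$
So $\limsup f^*_\sigma(\alpha)\le G_{\mu_0}(\alpha)$, which completes the proof of Theorem \ref{thm:limit}.

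\section{Shuffling and Subsampling}\label{app:cases}

\subsection{Evaluating the Trade-Off Functions}

Let $m=1$, and suppose that the blocks of an epoch are disjoint. This covers shuffling, shuffling with skipped batches, and subsampling. By inclusion and exclusion, the hit rounds of an epoch form a given set of size $k$ with probability
$$\omega_k=\binom Ng^{-1}\sum_{i=0}^k(-1)^{k-i}\binom ki\binom{N-Bs+is}{g}.$$
Put $c_1=1/(2\sigma\sqrt{1-\eta})$ and $c_2=1/(2\sigma\sqrt\eta)$. For one epoch, the density of $P^\pm_{\sigma,\eta}$ with respect to the standard Gaussian at $(x,x')\in\mathbb R^{2B}$ is
$$\sum_{k=0}^{\min\{g,B\}}\omega_k\,e_k(z_1^\pm,\ldots,z^\pm_B),\qquad z^\pm_t=\exp\big(\pm c_1x_t+c_2x'_t-(c_1^2+c_2^2)/2\big),$$
where $e_k$ is the elementary symmetric polynomial of degree $k$. Given the $\omega_k$, this takes $O(gB)$ operations. Densities multiply across epochs, so the privacy loss of $F_{\sigma,\eta}$ can be sampled, as the Monte Carlo accountants of \cite{bins,nearexact} require. The same formula with $c_1=1/\sigma$, $c_2=0$ and the sign $+$ gives the likelihood ratio for $H_\sigma$.

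\subsection{Dependency on the Group Size}

Consider $E$ epochs of shuffling with $B=N/(ms)$, or subsampling with the same total number of rounds. For individual clipping $p=g/N$, so the exact large-noise parameter is $\mu=g\sqrt{E/B}/\sigma$ for every $g$. For batch clipping it is $\mu=p\sqrt{BE}/\sigma$, and (\ref{eq:p}) gives
$$(1-e^{-g/B})\frac{\sqrt{BE}}{\sigma}\ \le\ \mu\ \le\ \min\Big\{\sqrt{\frac gB},\sqrt{\frac Bg}\Big\}\cdot\frac{\sqrt{gE}}{\sigma}.$$
The parameter grows linearly in $g$ until $g$ is of order $B$ and then saturates. In this limit the value $\sqrt{gE}/\sigma$ has the right order only when $g$ is of order $B$.

For a finite example, take batch clipping with shuffling and no unused samples, with $B=1000$, $E=400$, $\sigma=20$ and $g=4\le s$. The closed form of \cite{DNNN} is $G_2$. Here $\mu<0.127$ and $D=0.1$, so Theorem \ref{thm:closed} with $\Lambda=e$ gives $G_{0.35}$ with error $l<10^{-12}$.

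\end{document}
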